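\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pl}{\parallel}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Gradient Descent on a Deep ResNet\\ Does Not Reduce to a Random Feature Model}
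\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
E, Ma, Wang and Wu proved that gradient descent (GD) on a very deep, narrow network with long-distance skip-connections generalizes no better than a random feature model. They studied this network as a substitute for the ResNet. We show that their conclusion fails for the ResNet by an exponential margin. We keep their initialization and use one neuron per block, a leaky ReLU with slope close to one, and uniform inputs on the sphere in $\RR^d$. For a family of targets that depend on a hidden plane, plain GD reaches population risk $O(d^{-8})$ with polynomially many samples and steps, at every depth above a polynomial threshold. Their network, like every kernel method, needs more than $2^d$ samples to reach risk $o(d^{-5})$. The ResNet result holds even if all inner weights are frozen at their random initial values, and the total displacement of the parameters tends to zero as the depth grows.
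\end{abstract}

\section{Introduction}

E, Ma, Wang and Wu \cite{emww} showed that a certain deep network of fixed width, trained by gradient descent (GD), behaves like a random feature model once it is deep enough. We ask how far this result can be extended.
\begin{enumerate}
\item Does it survive when the long-distance skip-connections of that network are replaced by the ordinary ones of a ResNet?
\item If the weights inside the activation function never move, can GD on a very deep ResNet still generalize better than every kernel method?
\end{enumerate}
We construct an example in which the first answer is no and the second is yes. The two architectures receive the same activation function, initialization and data distribution. One needs polynomially many samples, and the other exponentially many.

Many separations between neural networks and kernel methods are known. Those for two-layer networks \cite{dm,dls,glasgow} and for three-layer ResNets \cite{al} rely on training the weights inside the activation function. Daniely \cite{daniely} keeps these weights frozen in a deep ResNet and learns hierarchical models, but he trains one layer at a time and uses labels from every level of the hierarchy. Another line of work places a trainable linear map in front of a kernel or a shallow network \cite{bbp,pow,rfm}.

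ResNets whose blocks are linear in their parameters have also been studied under end-to-end training. Barboni, Peyr\'e and Vialard \cite{bpv} proved convergence of the training loss when its initial value is small. Chizat \cite{chizat} derived such a model as a large-depth limit over a fixed number of GD steps and called it the \emph{lazy ODE} regime. Experiments suggest that this regime is suboptimal \cite{dey}. These works do not decide whether it has a statistical advantage over kernels. To our knowledge, ours is the first exponential separation of this kind for unmodified GD with frozen inner weights that holds uniformly in the depth.

\subsection{The motivation}

Write the hidden state as $h^{(l)}=(z^{(l)},y^{(l)})\in\RR^d\times\RR$, with input $h^{(0)}=(x,0)$ and output $f(x;\Theta)=y^{(L)}$. With one neuron per block, the ResNet is
\begin{equation}\label{eq:resnet}
h^{(l+1)}=h^{(l)}+U^{(l)}\sigma(V^{(l)}\cdot h^{(l)}),\qquad l=0,\dots,L-1,
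\end{equation}
where $U^{(l)},V^{(l)}\in\RR^{d+1}$. The network analyzed in \cite{emww} is
\begin{equation}\label{eq:longskip}
h^{(l+1)}=(x,y^{(l)})+U^{(l)}\sigma(V^{(l)}\cdot h^{(l)}).
\end{equation}
Freezing every $V^{(l)}$ in \eqref{eq:resnet} gives what \cite{emww} calls the \emph{compositional random feature model}. That paper conjectures that a deep ResNet follows this model during training, and it leaves open whether GD has a useful implicit regularization in some other parameter regime.

Our example shows that no other regime is needed. In both networks the $U^{(l)}$ have size $O(1/L)$. In \eqref{eq:longskip} this forces $z^{(l)}=x+O(1/L)$, so every neuron sees the original input. In \eqref{eq:resnet} the $L$ small changes accumulate. We prove that they stretch the plane on which the target depends, until the random neurons of the last layers are effectively working in two dimensions.

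\subsection{Our contribution}

\begin{itemize}
\item We prove that GD learns a family of two-index targets to uniform accuracy $O(\eps)$, both for the ResNet and for the compositional random feature model. The sample size and the number of steps are polynomial in $d/\eps$, and any depth above a polynomial threshold is allowed (Theorem~\ref{thm:upper}).
\item We prove that on the same targets every method with a fixed feature space needs exponentially many samples or features (Theorem~\ref{thm:lower}). The same is true of the network \eqref{eq:longskip} at large depth, whenever training is stopped (Corollary~\ref{cor:sep}).
\end{itemize}

The proof has two main ingredients. The first is a conservation law for the infinite-depth dynamics. It shows that stretching the plane by a polynomial factor costs only a logarithmic parameter norm. The second is a one-sided stability estimate whose rate has a logarithmic time integral. Sampling errors therefore grow only polynomially, although training lasts for a polynomially long time.

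\section{Preliminaries}

We write $|\cdot|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Let $\pi_0$ be the uniform distribution on the unit sphere of $\RR^d$. Expectation over $x\sim\pi_0$ is denoted by $\EE_x$, and the average over the training inputs by $\hE$. The constants $c,C>0$, and those implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, depend only on the function $g$ in Assumption~\ref{ass:target}. The dimension $d$ is always assumed to exceed such a constant.

\subsection{Problem setup}

The inputs $x_1,\dots,x_n$ are drawn independently from $\pi_0$ and labeled by a target $f^*$. The empirical and population risks are
\[
\hat\cR_n(\Theta)=\tfrac12\hE\,(f(x;\Theta)-f^*(x))^2,\qquad
\cR(\Theta)=\tfrac12\EE_x(f(x;\Theta)-f^*(x))^2 .
\]

\paragraph{Activation function}
For an accuracy $\eps\in[e^{-\sqrt d},d^{-4}]$ we use the leaky ReLU
\[
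\sigma(p)=\frac{\psi(p)}{1+\mu},\qquad \psi(p)=p+\mu|p|,\qquad \mu=\eps^2 .
\]
It is $1$-Lipschitz and vanishes at zero, as required in \cite{emww}. Leaky ReLUs with slope close to one have been used in deep networks for other purposes \cite{zbm,lnr}.

\paragraph{Gradient descent}
We iterate $\Theta_{t+1}=\Theta_t-\eta\nabla\hat\cR_n(\Theta_t)$. Gradients are computed by back-propagation, with any value of $\sigma'(0)$ between the two slopes. In the ResNet all parameters are updated. In the compositional random feature model only the $U^{(l)}$ are.

\paragraph{Initialization}
We use the initialization of the theorems of \cite{emww}:
\[
U_0^{(l)}=0,\qquad V_0^{(l)}=(\omega_l/\sqrt d,\,0),
\]
where the $\omega_l$ are independent and uniform on the sphere of radius $\sqrt d$ in $\RR^d$.

\subsection{Assumption on the target function}

For $w\in\RR^d$, let $w_\pl$ be its projection onto the first coordinate plane. Let $w_\perp=w-w_\pl$, and let $\varphi_w$ be the polar angle of $w_\pl$.

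\begin{assumption}\label{ass:target}
The target is $f^*(x)=f^*_O(x)=|(Ox)_\pl|\,g(\varphi_{Ox})$ for an unknown orthogonal matrix $O$. Here $g$ is a trigonometric polynomial with $|g|\le1$ and $g(\varphi+\pi/2)=-g(\varphi)$, whose second harmonic is nonzero.
\end{assumption}

Equivalently, $g=\sum_{k\in\cK}g_k\chi_k$ with $g_k>0$ and $\chi_k(\varphi)=\cos(k\varphi-\theta_k)$, where $\cK$ is a finite subset of $\{2,6,10,\dots\}$ that contains $2$. In coordinates $(\xi_1,\xi_2)$ on the hidden plane, the simplest example is
\[
f^*=\frac{\xi_1^2-\xi_2^2}{\sqrt{\xi_1^2+\xi_2^2}} .
\]
The labels are bounded by one, and $\EE_x(f^*)^2\asymp1/d$. This is the scale of the single-neuron target in the experiments of \cite{emww}.

\section{The main results}

\begin{theorem}[Generalization]\label{thm:upper}
Under Assumption~\ref{ass:target} there is a constant $C$ with the following property. Let
\[
n\ge\eps^{-C},\qquad L\ge\eps^{-C},\qquad 0<\eta\le\eps^C/L .
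\]
There is a deterministic $t_*\le\eps^{-5}/(\eta L)$ such that, for every $O$, the following hold with probability at least $1-\eps$, both for the ResNet and for the compositional random feature model.
\begin{enumerate}
\item[(i)] $\sup_{|x|=1}|f(x;\Theta_{t_*})-f^*(x)|\le C\eps$.
\item[(ii)] At step $t_*$ the last hidden state recovers the hidden plane: for some $\Lambda\ge1/\eps$,
\[
\sup_{|x|=1}\big|z^{(L)}(x)/\Lambda-O^T(Ox)_\pl\big|\le\eps .
\]
\item[(iii)] For all $t\le t_*$ and all $l$, we have $|U^{(l)}_t|\le\eps^{-C}/L$ and $|V^{(l)}_t-V^{(l)}_0|\le\eps^{-C}/L^2$. At each of these steps the outputs of the two models differ by at most $\eps$ on the sphere.
\end{enumerate}
\end{theorem}

By (iii), the parameters stay in the same kind of $O(1/L)$ neighborhood as in \cite{emww}, and $|\Theta_t-\Theta_0|\to0$ as $L\to\infty$. The conjectured closeness of the two models also holds in this example.

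A \emph{linear method of dimension $D$} is any procedure whose output lies in a subspace $\cV\subset L^2(\pi_0)$ of dimension at most $D$. The subspace may be random and may depend on the inputs, but it must be independent of $O$. Kernel methods have $D\le n$. A random feature model with $L$ features, trained by GD from zero, has $D\le\min(n,L)$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $O$ be Haar distributed and let $k\ge2$ be an integer. If $D\le\frac12\binom{k+d-2}{k}$, then every linear method of dimension $D$ satisfies
\[
\EE\,\dist(f^*_O,\cV)^2\gtrsim\frac1{d\,k^4}.
\]
\end{theorem}

Let $\lambda_n$ be the least eigenvalue of the matrix with entries $\frac1n\EE_{b\sim\pi_0}[\sigma(b\cdot x_i)\sigma(b\cdot x_j)]$.

\begin{corollary}[Exponential separation]\label{cor:sep}
Let $\eps=d^{-4}$.
\begin{enumerate}
\item[(i)] With $d^{O(1)}$ samples and GD steps, the ResNet and the compositional random feature model reach $\cR\lesssim d^{-8}$ with probability at least $1-d^{-4}$. This holds for every depth $L\ge d^{C}$.
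\item[(ii)] If $O$ is Haar distributed, every linear method of dimension at most $2^d$ has expected risk $\gtrsim d^{-5}$.
\item[(iii)] Let $O$ be Haar distributed and $n\le2^d$. Train all parameters of the network \eqref{eq:longskip} by GD with $\eta\le c\lambda_n/L$, as in \cite{emww}. Then
\[
\liminf_{L\to\infty}\EE\inf_{t\ge0}\cR(\Theta_t)\gtrsim d^{-5}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}
There is also a gap at constant relative accuracy. For each fixed $k$, a linear method needs dimension at least of order $d^k$ to reach relative squared error $ck^{-4}$. The exponent in Corollary~\ref{cor:sep}(i) does not depend on $k$.
\end{remark}

\section{The reference model}\label{sec:ref}

The input distribution, the initialization and GD are all compatible with rotations. We therefore take $O=I$ while proving Theorem~\ref{thm:upper}. Put $N=\ln(1/\mu)$, so that $8\ln d\le N\le2\sqrt d$. The letter $P$ stands for $\mu^{-C}$, where $C$ may change from line to line.

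Rescale the weights and the learning rate by
\[
u_l=\frac{L\,U^{(l)}}{(1+\mu)\sqrt d},\qquad v_l=\sqrt d\,V^{(l)},\qquad \bar\eta=\frac{\eta L}{(1+\mu)^2d^2}.
\]
Writing $h_l=(z_l,y_l)$ for $h^{(l)}$, the network and the update of its outer weights become
\begin{equation}\label{eq:rescaled}
h_{l+1}=h_l+\tfrac1Lu_l\psi(v_l\cdot h_l),\qquad
u_l\leftarrow u_l+\bar\eta\,\cG_l,\qquad \cG_l=dL\,\hE[(f^*-f)\nabla_{u_l}f].
\end{equation}
We shall compare $u_l$ with $\bar u_{l/L}(\omega_l)$, where $\bar u_s(\omega)=(A_s\omega,a_s(\omega))$ is a deterministic path defined below.

Let $\omega$ be distributed as $\omega_l$, and let $\nu=|\omega_\pl|$. The density of $\nu$ is $\frac{d-2}{d}\nu(1-\nu^2/d)^{(d-4)/2}$. Hence $\PP(1\le\nu\le2)\gtrsim1$ and
\begin{equation}\label{eq:moments}
\EE_\omega\big[(1+\nu)^4(1+1/\nu)\big]\lesssim1,\qquad
\big|\EE_\omega\big[(1+\nu)^4(1+1/\nu)\,\omega\omega^T\big]\big|\lesssim1 .
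\end{equation}
For the second bound, note that the matrix is diagonal and that, given $\nu$, the coordinates of $\omega$ have second moments $\nu^2/2$ or $(d-\nu^2)/(d-2)$. We also use two standard facts about the sphere:
\begin{equation}\label{eq:slab}
\pi_0\{|w\cdot x|\le b\}\lesssim\frac{\sqrt d\,b}{|w|},\qquad
\pi_0\{\sgn(w\cdot x)\ne\sgn(w'\cdot x)\}\lesssim\frac{|w-w'|}{|w|}.
\end{equation}

\subsection{The infinite-depth dynamics}

Say that a function of $w$ has \emph{type $k$} if it equals $\chi_k(\varphi_w)$ times a function of $(|w_\pl|,|w_\perp|)$. Such functions are even, and functions of different types are orthogonal on spheres. For $s\in[0,1]$, let $a_s(\omega)$ be a sum of functions of types $k\in\cK$, and let
\[
A_s=\diag(A_s^\pl I_2,\,A_s^\perp I_{d-2}),\qquad
W_s=\exp\int_0^sA_{s'}\,ds'=\diag(\Lambda_sI_2,\,\Gamma_sI_{d-2}).
\]
With $w_s=W_s\omega$, define
\[
\bar f(x)=\mu\int_0^1\EE_\omega\big[a_s(\omega)|w_s\cdot x|\big]ds,\qquad
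\bar e=f^*-\bar f,\qquad \Phi(w)=d\,\EE_x\big[\bar e(x)|w\cdot x|\big].
\]
The reference path starts from $a=0$, $A=0$ and evolves in a time $\tau$ by
\begin{equation}\label{eq:ode}
\partial_\tau a_s(\omega)=\mu\,\Phi(w_s),\qquad
\partial_\tau A_s=\mu\int_s^1\EE_\omega\big[a_{s'}\,w_{s'}\nabla\Phi(w_{s'})^T\big]ds' .
\end{equation}

These equations preserve the assumed form. Averaged over the orthogonal group of the last $d-2$ coordinates, the kernel $|w\cdot x|$ depends on the angles only through an even function of $\varphi_w-\varphi_x$. It therefore preserves each type, so $\bar f$ and $\Phi$ are sums of types in $\cK$. The matrix $\EE_\omega[a_sw_s\nabla\Phi(w_s)^T]$ commutes with that group. It also commutes with the quarter turn of the plane, which changes the sign of both $a_s$ and $\Phi$. The antisymmetric part of its upper $2\times2$ block is proportional to $\EE_\omega[a_s\,\partial_\varphi\Phi(w_s)]$, which vanishes because $\int\chi_j\chi_k'=0$. So the matrix is block diagonal with two scalar blocks.

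By \eqref{eq:slab}, the right side of \eqref{eq:ode} is Lipschitz in the supremum norm on bounded sets of continuous $(a,A)$. Thus there is a unique solution, and it continues for as long as it stays bounded.

Let $\|\cdot\|$ denote the $L^2$ norm in $s$, or in $(s,\omega)$, and put $\cL=d\,\EE_x\bar e^2$. Direct differentiation gives
\begin{equation}\label{eq:energy}
\tfrac12\partial_\tau\cL=-\|\partial_\tau a\|^2-\int_0^1\|\partial_\tau A_s\|_F^2\,ds .
\end{equation}
Taking traces in \eqref{eq:ode} and using $w\cdot\nabla\Phi(w)=\Phi(w)$ gives
\begin{align}
2A_s^\pl+(d-2)A_s^\perp&=\tfrac12\int_s^1\EE_\omega a_{s'}^2\,ds',\label{eq:cons}\\
(d-2)\,\partial_\tau A_s^\perp&=\mu\int_s^1\EE_\omega\big[a_{s'}\,(w_{s'})_\perp\cdot\nabla\Phi(w_{s'})\big]ds'.\label{eq:perp}
\end{align}
Identity \eqref{eq:cons} is a continuous-depth analogue of the balancedness laws of \cite{ach,dhl}.

\subsection{Bounding the correlations}

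Put $Y_k(x)=|x_\pl|\chi_k(\varphi_x)$, so that $f^*=\sum_kg_kY_k$ and $d\,\EE_xY_jY_k=1_{j=k}$. Let $\Psi_k(w)=d\,\EE_x[Y_k(x)|w\cdot x|]$. The next lemma is proved in Appendix~\ref{app:psi}.

\begin{lemma}\label{lem:psi}
Let $k\in\cK$ and $\beta=|w_\pl|/|w|$. There are a sign $\mathfrak s_k$ and functions $0\le\phi_k(\beta),\tilde\phi_k(\beta)\lesssim\beta^2$ such that
\[
\Psi_k(w)=\mathfrak s_k\chi_k(\varphi_w)|w|\phi_k(\beta),\qquad
w_\perp\cdot\nabla\Psi_k(w)=-\mathfrak s_k\chi_k(\varphi_w)|w|\tilde\phi_k(\beta).
\]
They satisfy $\phi_2(\beta)\gtrsim\beta^2$ and $\phi_k(1)\gtrsim1$. Moreover,
\[
|\nabla\Psi_k(w)|\lesssim\beta,\qquad |\nabla\Psi_k(w)-\nabla\Psi_k(w')|\lesssim|w-w'|/|w| .
\]
\end{lemma}

Replacing $w_s$ by $\Lambda_s\omega_\pl$ in the definition of $\bar f$ gives a $1$-homogeneous function of $x_\pl$. This function is $\sum_kF_kY_k$, where
\[
F_k=\mu\int_0^1\Lambda_s\,\EE_\omega[a_s\Psi_k(\omega_\pl)]\,ds .
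\]
Set $\rho_k=g_k-F_k$, and write $F$, $\rho$ and $\mathbf g$ for the vectors of coefficients. Since $\EE_\omega(\omega_\perp\cdot x)^2\le1$,
\begin{equation}\label{eq:xi}
\bar e=\sum_k\rho_kY_k+\xi,\qquad \|\xi\|_\infty\le\mu\|a\|\max_s\Gamma_s .
\end{equation}
The following quantities will measure the sizes of $\Phi(w_s)$ and $a_s$:
\[
G_s=\frac{\Lambda_s^2}{\Lambda_s+\sqrt d},\qquad m_s(\tau)=\mu\int_0^\tau|\rho|\,G_s\,d\tau',\qquad M=\|m\| .
\]

\begin{lemma}\label{lem:point}
Suppose that at all times up to $\tau$, and for all $s$,
\begin{equation}\label{eq:boot}
|\rho|\ge\eps,\qquad\|a\|\le N,\qquad A_s^\pl\ge-1,\qquad|A_s^\perp|\le1 .
\end{equation}
Then $\frac13\le\Gamma_s\le3$ and $\frac13\le\Lambda_s\lesssim\sqrt d\,G_s$. Each of $\Lambda_s$, $G_s$, $G_s/\Lambda_s$ and $m_s$ is at most a constant times its value at any larger $s$. Furthermore $\|\xi\|_\infty\le d^{-3}|\rho|$, $\|\bar e\|_\infty\lesssim|\rho|$, and
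\begin{gather}
|\Phi(w_s)|+|(w_s)_\perp\cdot\nabla\Phi(w_s)|\lesssim|\rho|G_s(1+\nu)^2,\qquad |a_s|\lesssim m_s(1+\nu)^2,\label{eq:p1}\\
|\nabla\Phi(w_s)|\lesssim|\rho|(1+\nu)G_s/\Lambda_s,\qquad \Lambda_s^2/|w_s|\lesssim(1+1/\nu)G_s,\label{eq:p2}\\
|\nabla\Phi(w)|\lesssim|\rho|,\qquad|\nabla\Phi(w)-\nabla\Phi(w')|\lesssim|\rho|\,|w-w'|/|w| .\label{eq:p3}
\end{gather}
The contribution of $\xi$ to $\Phi(w_s)$ and to $(w_s)_\perp\cdot\nabla\Phi(w_s)$ is $O(|\rho|G_s/d)$.
\end{lemma}

\begin{proof}
The claims about $\Gamma$, $\Lambda$, $G$ and $m$ follow from the last two conditions in \eqref{eq:boot}. By \eqref{eq:xi}, $\|\xi\|_\infty\le3\eps N|\rho|\le d^{-3}|\rho|$.

Write $\Phi=\sum_k\rho_k\Psi_k+\Phi_\xi$. Then $|\nabla\Phi_\xi|\le\sqrt d\,\|\xi\|_\infty\le d^{-5/2}|\rho|$, and by \eqref{eq:slab} the function $\Phi_\xi$ satisfies \eqref{eq:p3}. The last sentence of the lemma follows from $|w_s|\lesssim\sqrt d\,\Lambda_s\lesssim dG_s$.

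Finally $|w_s|\asymp\Lambda_s\nu+\sqrt d$. This gives the second bound in \eqref{eq:p2}. For $\beta=\Lambda_s\nu/|w_s|$ it also gives $\beta\lesssim(1+\nu)G_s/\Lambda_s$ and $|w_s|\beta^2\lesssim(1+\nu)^2G_s$. The bounds on $\Phi$ now follow from Lemma~\ref{lem:psi}, and the bound on $a_s$ follows by integrating \eqref{eq:ode}.
\end{proof}

\subsection{Convergence of the reference path}

Define
\[
H(\tau)=\mu|\rho|\Big(\max_sG_s+\int_0^1m_sG_s\,ds\Big).
\]
Section~\ref{sec:land} will show that $H$ bounds the rate at which GD can leave the reference path.

\begin{proposition}\label{pro:ref}
There is a time $T\le\eps^{-4}$ such that the solution exists and satisfies \eqref{eq:boot} on $[0,T]$. On this interval $|A_s|+m_s\lesssim N$. Moreover,
\[
|\rho(T)|=\eps,\qquad \Lambda_1(T)\gtrsim\frac1{\mu\sqrt N},\qquad \int_0^TH\,d\tau\lesssim N .
\]
\end{proposition}

\begin{proof}
Let $[0,T)$ be the maximal interval on which the solution exists and the inequalities \eqref{eq:boot} are strict. Since $\partial_\tau m_s=\mu|\rho|G_s$, equations \eqref{eq:cons}, \eqref{eq:perp} and \eqref{eq:p1} give
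\begin{equation}\label{eq:Abound}
\|a\|\lesssim M,\qquad |A_s^\pl|+d\,|A_s^\perp|\lesssim M^2 .
\end{equation}
The quantity $M$ is nondecreasing in time. Hence $G_s\asymp G_1$ at all times up to $\tau$ whenever $1-s\le1/(2+M(\tau)^2)$. It follows that
\begin{equation}\label{eq:layer}
m_s\asymp m_1\gtrsim M\quad\text{for }1-s\le\frac1{2+M^2},\qquad\text{and so}\qquad m_1\lesssim1+M^2 .
\end{equation}
We prove $M^2\lesssim N$ by considering two phases. Let $g_{\min}=\min_kg_k$. Let $T_1$ be the first time at which $|F|=g_{\min}/2$, or $T_1=T$ if there is no such time.

\emph{Phase 1: the plane is stretched.} Before $T_1$ we have $\rho_k\asymp1$ for every $k\in\cK$. By Lemma~\ref{lem:point},
\[
a_s=\sum_ka_{s,k}+O(m_s/d),\qquad a_{s,k}=\mu\int_0^\tau\rho_k\Psi_k(w_s)\,d\tau' .
\]
By Lemma~\ref{lem:psi}, $a_{s,k}$ is $\mathfrak s_k\chi_k(\varphi_\omega)$ times a nonnegative function of $\nu$. For $k=2$ this function is $\gtrsim m_s$ on $1\le\nu\le2$, because $|w_s|\beta^2\gtrsim G_s$ there. Orthogonality of the types gives
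\begin{equation}\label{eq:signs}
\EE_\omega a_s^2\gtrsim m_s^2,\qquad F_2\gtrsim\mu\int_0^1\Lambda_sm_s\,ds,\qquad F_k\ge-CF_2/d .
\end{equation}
The same lemma shows that $\EE_\omega[a_{s,k}\,(w_s)_\perp\cdot\nabla\Psi_j(w_s)]$ is zero for $j\ne k$ and nonpositive for $j=k$. So \eqref{eq:perp} gives
\begin{equation}\label{eq:perp1}
(d-2)A_s^\perp\le\frac Cd\int_s^1m_{s'}^2\,ds' .
\end{equation}
Now \eqref{eq:cons} yields $A_s^\pl\gtrsim\int_s^1m_{s'}^2\,ds'\gtrsim(1-s)M^2$. Thus $\Lambda_s\ge e^{cM^2}$ for $s\ge1/2$. By \eqref{eq:layer} and \eqref{eq:signs},
\[
1\gtrsim F_2\gtrsim\mu\,e^{cM^2}\frac M{2+M^2}.
\]
This proves $M^2\lesssim N$ up to time $T_1$.

\emph{Phase 2: the target is fitted.} Suppose $T_1<T$. At time $T_1$, \eqref{eq:signs} gives $\mathbf g\cdot F\ge g_{\min}|F|-C/d$, and hence
\[
|\rho|^2\le|\mathbf g|^2-\tfrac34g_{\min}^2+C/d .
\]
At all times $|\sqrt\cL-|\rho||\le\sqrt d\,\|\xi\|_\infty\le|\rho|/d$, and $\cL$ is nonincreasing. Therefore $|F|\ge|\mathbf g|-|\rho|\gtrsim1$ on $[T_1,T)$. Since $|F|\lesssim\mu\|\Lambda\|\|a\|$, the plane remains stretched:
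\begin{equation}\label{eq:ratchet}
\mu\|\Lambda\|\gtrsim1/\|a\|\gtrsim\max\{1/M,\,1/N\}.
\end{equation}
By \eqref{eq:p3}, $\Phi(w_s)=\Lambda_s\Phi(\omega_\pl)+O(\sqrt d\,|\rho|)$. Also $\EE_\omega\Phi(\omega_\pl)^2\gtrsim|\rho|^2$, because $\phi_k(1)\gtrsim1$ and $|\Phi_\xi(\omega_\pl)|\le d^{-5/2}|\rho|\nu$. Since \eqref{eq:ratchet} implies $\|\Lambda\|\ge d$, we obtain $\|\partial_\tau a\|\gtrsim\mu|\rho|\|\Lambda\|$. On the other hand $\partial_\tau M\le\mu|\rho|\|\Lambda\|$. So \eqref{eq:energy} and \eqref{eq:ratchet} give
\[
-\partial_\tau\sqrt\cL\gtrsim\mu^2\|\Lambda\|^2|\rho|\gtrsim\max\Big\{\frac{\partial_\tau M}M,\ \frac{|\rho|}{M^2}\Big\}.
\]
The time integral of the left side is at most $|\mathbf g|$. Hence $M\lesssim M(T_1)\lesssim\sqrt N$, and then $\int_{T_1}^T|\rho|\,d\tau\lesssim N$. By \eqref{eq:perp} and \eqref{eq:p3}, $(d-2)A_s^\perp$ changes by $O(\mu\sqrt d\,N^{3/2})$ during this phase.

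\emph{The exit time.} On $[0,T)$, \eqref{eq:Abound} now gives $\|a\|\le N/2$ and $|A_s^\perp|\le1/2$. By \eqref{eq:cons}, \eqref{eq:perp1} and the last estimate of Phase 2,
\[
2A_s^\pl\ge-(d-2)A_s^\perp\ge-CN/d-C\mu\sqrt d\,N^{3/2}\ge-1 .
\]
Since $\mu\eps\tau/(1+\sqrt d)\le m_0\lesssim M$, we have $T\le\eps^{-4}$. The solution is bounded, so it extends beyond $T$. Only the first inequality in \eqref{eq:boot} can become an equality, so $|\rho(T)|=\eps$. In particular $T_1<T$, and \eqref{eq:ratchet} gives the bound on $\Lambda_1(T)$. The bound on $|A_s|+m_s$ follows from \eqref{eq:Abound} and \eqref{eq:layer}. Finally,
\[
\int_0^TH\,d\tau\lesssim m_1(T)+M(T)^2\lesssim N.\qedhere
\]
\end{proof}

In particular $\Lambda_s\le e^{CN}=P$ and $|\bar u_s|\lesssim dN$ on $[0,T]$. It follows from \eqref{eq:ode} and \eqref{eq:slab} that $W_s^{\pm1}$, $\bar u_s$, $\partial_\tau\bar u_s$, $\bar e$, $\nabla\Phi(w_s)$, $G_s$, $m_s$ and $H$ are bounded by $P$ and are $P$-Lipschitz in $(\tau,s)$. Also $H\ge1/P$. We use these facts without further comment.

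\section{Landscape around the reference path}\label{sec:land}

\subsection{Averaging over samples and layers}

Fix a tolerance $0<\iota\le\mu$. The next lemma is proved in Appendix~\ref{app:ulln}. For the rest of this section we work on the event it describes.

\begin{lemma}\label{lem:ulln}
Let $n,L\ge P\iota^{-6}$. With probability at least $1-\iota$, the following hold for all $\tau\le T$, $s\in[0,1]$, $b\ge0$ and unit vectors $v,v'$. Here $S$ is either the constant $1$ or the function $\sgn(v\cdot{})$.
\begin{enumerate}
\item[(a)] $|(\hE-\EE_x)Q|\le\iota$ when $Q(x)$ is any of
\[
1_{|v\cdot x|\le b},\qquad \bar e(x)S(x)\,v'\cdot x,\qquad \bar e(x)S(x)|v'\cdot x| .
\]
\item[(b)] $\big|\frac1L\sum_{l\in I}(Q(\omega_l)-\EE_\omega Q)\big|\le\iota^2$ for every interval $I$ of layers, when $Q(\omega)$ is any of
\[
1_{|v\cdot\omega|\le b},\qquad S(\omega)\bar u_s(\omega)\omega^T,\qquad (1+\nu)^4,\qquad (1+\nu)^4\omega\omega^T .
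\]
\end{enumerate}
\end{lemma}

Fix $\tau\le T$. A subscript $l$ on a reference quantity now means $s=l/L$. We write $W_{l,j}=W_lW_j^{-1}$ and $\nu_l=|(\omega_l)_\pl|$, and we reserve $w_l$ for $W_l\omega_l$. Inside an expectation over $\omega$ at layer $l$, we write $w=W_l\omega$. Call a sequence \emph{tame} if its supremum norm and its total variation are at most $P$.

\begin{lemma}\label{lem:avg}
Let $(K_j)$ be tame matrices, and let $(X_j)$ and $(z_j)$ be tame vectors with $|z_j|\ge1/6$. Suppose that $\varsigma_j\in[-1,1]$ equals $\sgn(\omega_j\cdot z_j)$ whenever $|\omega_j\cdot z_j|>P\iota$. Then, over any interval of layers,
\begin{equation}\label{eq:avg}
\frac1L\sum_jK_j\Big(\varsigma_j\bar u_j(\omega_j)\omega_j^T-\EE_\omega\big[\sgn(\omega\cdot z_j)\bar u_j(\omega)\omega^T\big]\Big)X_j=O(P\iota).
\end{equation}
The same holds with both signs replaced by $1$. Moreover,
\begin{equation}\label{eq:quad}
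\frac1L\sum_j(1+\nu_j)^4|K_j\omega_j|^2\lesssim\max_j\|K_j\|_F^2+P\iota .
\end{equation}
\end{lemma}

\begin{proof}
Split the layers into at most $P/\iota$ intervals, on each of which $j/L$ and the tame sequences vary by at most $\iota$. Freezing these quantities on each interval costs $O(P\iota)$ in total; for the expectation we use \eqref{eq:slab}. The number $\varsigma_j$ differs from the frozen sign only when $\omega_j$ lies in a fixed slab of width $P\iota$. By Lemma~\ref{lem:ulln}(b) and \eqref{eq:slab}, this affects a fraction $O(P\iota)$ of all the layers. After freezing, Lemma~\ref{lem:ulln}(b) bounds the error on each interval by $P\iota^2$.
\end{proof}

\subsection{Forward and backward stability}

For sequences indexed by the layers, put $\langle\delta,\delta'\rangle=\frac1L\sum_l\delta_l\cdot\delta_l'$ and $\|\delta\|^2=\langle\delta,\delta\rangle$. Consider any network \eqref{eq:rescaled} with
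\begin{equation}\label{eq:nbhd}
u_l=\bar u_l(\omega_l)+\delta_l,\qquad|v_l-(\omega_l,0)|\le\iota,\qquad\|\delta\|\le r,\qquad\iota^{1/3}\le r\le\mu^{C_1}.
\end{equation}
The constant $C_1$ is chosen so large that $Pr\le\mu$ for each $P$ in this section. No other constant in this section depends on $C_1$.

Write $\delta_l=(\gamma_l,\alpha_l)\in\RR^d\times\RR$ and $p_l=v_l\cdot h_l$. Let $\psi_l'=1+\mu\varsigma_l$ be the slope used by back-propagation at $p_l$, and let $J_l=I+\frac1L\psi_l'u_lv_l^T$. A dot denotes the derivative in the direction $\delta$, so $\dot h_0=0$, $\dot f=\dot y_L$ and
\[
h_{l+1}=J_lh_l,\qquad \dot h_{l+1}=J_l\dot h_l+\tfrac1L\delta_l\psi(p_l),\qquad
\langle\delta,\cG\rangle=d\,\hE[(f^*-f)\dot f].
\]

\begin{lemma}\label{lem:stab}
Assume \eqref{eq:nbhd} and let $|x|=1$. Then $|J_{l-1}\cdots J_j|\lesssim\Lambda_l/\Lambda_j$ for $j\le l$. Up to errors $O(P\iota)$,
\begin{align}
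z_l&=W_lx+\frac1L\sum_{j<l}W_{l,j}\gamma_j\psi(p_j),\label{eq:z}\\
\dot z_l&=\frac1L\sum_{j<l}W_{l,j}\gamma_j\big(\psi(p_j)+\psi_j'\,\omega_j\cdot\dot z_j\big),\label{eq:zdot}\\
f&=\frac1L\sum_l\Big(\mu\,\EE_\omega\big[a_l|\omega\cdot z_l|\big]+\alpha_l\psi(p_l)\Big),\label{eq:f}\\
\dot f&=\frac1L\sum_l\Big(\mu\,\EE_\omega\big[a_l\sgn(\omega\cdot z_l)\,\omega\cdot\dot z_l\big]+\alpha_l\big(\psi(p_l)+\psi_l'\,\omega_l\cdot\dot z_l\big)\Big).\label{eq:fdot}
\end{align}
\end{lemma}

\begin{proof}
Let $B_l=\bar u_l(\omega_l)(\omega_l,0)^T$ and $\tilde W_l=\diag(W_l,1)$. Since $a_l$ is even, $\EE B_l=\diag(A_l,0)$. We claim that any solution of $X_{j+1}=X_j+\frac1L(B_jX_j+b_j)$, for $i\le j<l$, satisfies
\begin{equation}\label{eq:duhamel}
X_l=\tilde W_l\tilde W_i^{-1}X_i+\frac1L\sum_j\tilde W_l\tilde W_j^{-1}b_j+O\Big(P\iota\Big(|X_i|+\frac1L\sum_j|b_j|\Big)\Big).
\end{equation}
To see this, note that
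\[
\tilde W_{j+1}^{-1}X_{j+1}-\tilde W_j^{-1}X_j=\tfrac1L\tilde W_j^{-1}\big((B_j-\EE B_j)X_j+b_j\big)+O\big(PL^{-2}(|X_j|+|b_j|)\big).
\]
Let $Z=\max_{i\le j\le l}|X_j|+\frac1L\sum_j|b_j|$. The sequence $X_j/Z$ is tame. Summing and using Lemma~\ref{lem:avg} without signs gives \eqref{eq:duhamel} with error $O(P\iota Z)$, at every index up to $l$. Since $P\iota\le1/2$, this implies $Z\le P(|X_i|+\frac1L\sum_j|b_j|)$, which proves the claim.

Write $J_l=I+\frac1L(B_l+E_l)$. Then $\frac1L\sum_l|E_l|\le C\mu d^{3/2}N+Pr\le1$. Apply \eqref{eq:duhamel} with $b_j=E_jX_j$. As $|\tilde W_l\tilde W_j^{-1}|\lesssim\Lambda_l/\Lambda_j$, we get
\[
\frac{|X_l|}{\Lambda_l}\lesssim\frac{|X_i|}{\Lambda_i}+\frac1L\sum_{i\le j<l}|E_j|\frac{|X_j|}{\Lambda_j}.
\]
Gronwall's inequality gives the bound on the Jacobians. Consequently
\begin{equation}\label{eq:sizes}
|h_l|\lesssim\Lambda_l,\qquad|\dot h_l|\lesssim\sqrt d\,\Lambda_lr,\qquad p_l=\omega_l\cdot z_l+O(P\iota),
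\end{equation}
and the sequences $(h_l)$ and $(\dot h_l)$ are tame.

Now apply \eqref{eq:duhamel} to $X=h$ and to $X=\dot h$. Up to errors $O(P\iota(1+|\delta_j|))$, the forcing terms $b_j$ are respectively
\begin{gather*}
\mu\varsigma_j\bar u_j(\omega_j)\,\omega_j\cdot z_j+\delta_j\psi(p_j),\\
\mu\varsigma_j\bar u_j(\omega_j)\,\omega_j\cdot\dot z_j+\delta_j\big(\psi(p_j)+\psi_j'\,\omega_j\cdot\dot z_j\big).
\end{gather*}
We average the first summand of each by \eqref{eq:avg}. Its first $d$ coordinates average to zero, since $\EE_\omega[\sgn(\omega\cdot z)\omega\omega^T]=0$. This gives \eqref{eq:z}--\eqref{eq:fdot}, provided that $|z_j|\ge1/6$. That condition follows by induction. If it holds for $j<l$, then \eqref{eq:z} gives $|z_l-W_lx|\le Pr\le1/6$, while $|W_lx|\ge1/3$.
\end{proof}

\subsection{Bounding the gradients}

A Lipschitz bound on the gradient would lose a factor $e^{P}$ over the course of training. We use a one-sided bound adapted to the path. Estimates in this spirit are known for two-layer mean-field networks \cite{mahankali,gwb}.

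\begin{proposition}\label{pro:grad}
Under \eqref{eq:nbhd}, $\langle\delta,\cG-\partial_\tau\bar u\rangle\le CH(\tau)r^2$. Here $\partial_\tau\bar u$ denotes the sequence $(\partial_\tau\bar u_l(\omega_l))_l$.
\end{proposition}

\begin{proof}
\emph{Step 1: expansion of the hidden states.} Define
\begin{gather*}
\zeta_l(x)=\frac1L\sum_{j<l}W_{l,j}\gamma_j\psi(w_j\cdot x),\\
\Delta_l=\frac1L\sum_{j<l}W_{l,j}\gamma_jw_j^T,\qquad
\Xi_l=\frac1L\sum_{j<l}W_{l,j}\gamma_j\omega_j^T\Delta_j .
\end{gather*}
The odd part of $\zeta_l$ is $\Delta_lx$, and its even part is $O(\mu\sqrt d\,\Lambda_lr)$.

For $\|K\|_F=1$, the Frobenius inner product of $K$ and $\Delta_l$ is $\frac1L\sum_j\gamma_j\cdot K_j\omega_j$ with $K_j=W_{l,j}KW_j$. For $\Xi_l$ the same holds with $K_j=W_{l,j}K\Delta_j^T$. The Cauchy--Schwarz inequality and \eqref{eq:quad} give
\begin{equation}\label{eq:frob}
\|\Delta_l\|_F\lesssim\Lambda_lr,\qquad\|\Xi_l\|_F\lesssim\Lambda_lr^2 .
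\end{equation}
By \eqref{eq:z}, \eqref{eq:zdot} and \eqref{eq:sizes}, both $z_l-W_lx$ and $\dot z_l$ are equal to
\begin{equation}\label{eq:first}
\zeta_l+O(Pr^2)=\Delta_lx+O(\mu\sqrt d\,\Lambda_lr).
\end{equation}
Put $q_l=\psi(p_l)-\psi(w_l\cdot x)+\psi_l'\,\omega_l\cdot\dot z_l$. Then $q_l=2\omega_l\cdot\Delta_lx+O(\mu d\Lambda_lr)$, and \eqref{eq:zdot} yields
\begin{equation}\label{eq:second}
\dot z_l=\zeta_l+2\Xi_lx+O(\mu d\Lambda_lr^2).
\end{equation}

\emph{Step 2: the first-order term.} Let
\[
\ell(x)=\frac1L\sum_l\Big(\mu\,\EE_\omega\big[a_l\sgn(w\cdot x)\,\omega\cdot\zeta_l\big]+\alpha_l\psi(w_l\cdot x)\Big),
\]
so that $|\ell|\le Pr$. By \eqref{eq:slab}, the map $z\mapsto\EE_\omega[a_l\sgn(\omega\cdot z)\omega]$ is $P$-Lipschitz on $|z|\ge1/6$. Hence \eqref{eq:f}, \eqref{eq:fdot} and \eqref{eq:first} show that both $f-\bar f$ and $\dot f$ equal $\ell+O(Pr^2)$. Lemma~\ref{lem:ulln}(a) and the evenness of $\bar e$ give
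\[
d\,\hE[\bar e\,\ell]=\frac\mu L\sum_l\Big(\EE_\omega\big[a_l\nabla\Phi(w)\cdot\Delta_l^T\omega\big]+\alpha_l\Phi(w_l)\Big)+O(P\iota).
\]
Insert the definition of $\Delta_l$ and exchange the two sums. The matrix $\EE_\omega[a_lw\nabla\Phi(w)^T]$ commutes with $W_j$, so by \eqref{eq:ode} the right side is $\langle\delta,\partial_\tau\bar u\rangle+O(P\iota)$. Therefore
\begin{equation}\label{eq:split}
\langle\delta,\cG-\partial_\tau\bar u\rangle=d\,\hE[\bar e\,(\dot f-\ell)]-d\,\hE\,\ell^2+O(Pr^3).
\end{equation}
The middle term is nonpositive, and we discard it.

\emph{Step 3: the second-order terms.} By \eqref{eq:fdot},
\[
\dot f-\ell=\frac1L\sum_l(\alpha_lq_l+R_l+R_l')+O(P\iota),
\]
where
\begin{align*}
R_l&=\mu\,\EE_\omega\big[a_l\sgn(w\cdot x)\,\omega\cdot(\dot z_l-\zeta_l)\big],\\
R_l'&=\mu\,\EE_\omega\big[a_l\big(\sgn(\omega\cdot z_l)-\sgn(w\cdot x)\big)\,\omega\cdot\dot z_l\big].
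\end{align*}
We treat the three terms in turn. Lemma~\ref{lem:ulln}(a) lets us replace $\hE$ by $\EE_x$ in each leading term. It also shows that the slab bound in \eqref{eq:slab} holds for the empirical measure, up to $\iota$.

Outside the slab $|w_l\cdot x|\le Pr$,
\[
q_l=2\big(1+\mu\sgn(w_l\cdot x)\big)\,\omega_l\cdot\zeta_l+O(Pr^2).
\]
The slab has empirical mass $O(Pr)$, and on it both sides are $O(Pr)$. Since $\bar e$ is even,
\[
d\,\hE[\bar e\,q_l]=2\mu\big(\nabla\Phi(w_l)\cdot\Delta_l^T\omega_l+\omega_l\cdot c_l\big)+O(Pr^2),\qquad
c_l=\frac1L\sum_{j<l}W_{l,j}\gamma_j\Phi(w_j).
\]
We have $(\Lambda_l/\Lambda_j)G_j\lesssim G_l$ for $j\le l$, and $\frac1L\sum_j(1+\nu_j)^4\lesssim1$. So \eqref{eq:p1} gives $|c_l|\lesssim|\rho|G_lr$. Apply \eqref{eq:quad} to the tame sequences $c_l^T$ and $(G_l/\Lambda_l)\Delta_l^T$, and use \eqref{eq:p2} and \eqref{eq:frob}. By Cauchy--Schwarz,
\begin{equation}\label{eq:t1}
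\Big|\frac1L\sum_l\alpha_l\,d\,\hE[\bar e\,q_l]\Big|\lesssim\mu|\rho|\max_sG_s\,r^2+Pr^3 .
\end{equation}

Next, \eqref{eq:second} gives
\[
d\,\hE[\bar eR_l]=2\mu\,\EE_\omega\big[a_l\nabla\Phi(w)\cdot\Xi_l^T\omega\big]+O\big(\mu^2d^{5/2}|\rho|m_l\Lambda_lr^2+P\iota\big).
\]
Here $\mu d^{5/2}\Lambda_l\lesssim G_l$. By \eqref{eq:moments}, \eqref{eq:p1}, \eqref{eq:p2} and \eqref{eq:frob},
\begin{equation}\label{eq:t2}
|d\,\hE[\bar eR_l]|\lesssim\mu|\rho|m_lG_lr^2+Pr^3 .
\end{equation}

For $R_l'$, fix $\omega$ and let $w'=w+\Delta_l^T\omega$, so that $|w'|\ge|w|/2$. By \eqref{eq:first},
\[
\omega\cdot z_l=w'\cdot x+O(\mu d\Lambda_lr),\qquad\omega\cdot\dot z_l=(w'-w)\cdot x+O(\mu d\Lambda_lr),
\]
and $|(w'-w)\cdot x|\lesssim d\Lambda_lr$. We make two replacements in the product $(\sgn(\omega\cdot z_l)-\sgn(w\cdot x))\,\omega\cdot\dot z_l$.
\begin{itemize}
\item Replacing $\omega\cdot\dot z_l$ by $(w'-w)\cdot x$ causes an error $O(\mu d\Lambda_lr)$, supported on a slab $|w\cdot x|\lesssim d\Lambda_lr$.
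\item Then replacing $\sgn(\omega\cdot z_l)$ by $\sgn(w'\cdot x)$ causes an error $O(d\Lambda_lr)$, supported on a slab $|w'\cdot x|\lesssim\mu d\Lambda_lr$.
\end{itemize}
The absolute value of each error has empirical mean $O(\mu d^{5/2}\Lambda_l^2r^2/|w|+P\iota)$. Thus
\begin{align*}
d\,\hE[\bar eR_l']={}&\mu\,\EE_\omega\big[a_l(\nabla\Phi(w')-\nabla\Phi(w))\cdot(w'-w)\big]\\
&+O\big(\mu^2d^{7/2}|\rho|r^2\,\EE_\omega\big[|a_l|\Lambda_l^2/|w|\big]+P\iota\big).
\end{align*}
By \eqref{eq:p3}, the first term is $O(\mu|\rho|\,\EE_\omega[|a_l||\Delta_l^T\omega|^2/|w|])$. Since $\mu d^{7/2}\le1$, the bounds \eqref{eq:moments}, \eqref{eq:p1}, \eqref{eq:p2} and \eqref{eq:frob} show that \eqref{eq:t2} also holds for $R_l'$.

Averaging over $l$, and adding \eqref{eq:t1}, bounds \eqref{eq:split} by $CHr^2+Pr^3$. Finally $Pr\le H$, because $H\ge1/P$.
\end{proof}

\section{Generalization}

\paragraph{Proof of Theorem~\ref{thm:upper}}
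Let $\iota=\mu^{C_2}$, with $C_2$ a large constant. Choose the constant in the theorem so that $n,L\ge P\iota^{-6}$ and $\bar\eta\le\iota$. Work on the event of Lemma~\ref{lem:ulln}, and let $t_*=\lfloor T/\bar\eta\rfloor\le\eps^{-5}/(\eta L)$.

Let $\delta^t$ be the difference between the weights $u$ at step $t$ and the reference weights at time $\tau=t\bar\eta$. Put $r_t^2=\|\delta^t\|^2+\iota^{2/3}$. We prove by induction that \eqref{eq:nbhd} holds with $r=r_t$ for all $t\le t_*$. It holds at $t=0$, where $\delta^0=0$.

Suppose it holds up to step $t<t_*$. Lemma~\ref{lem:stab} gives $|\cG_l|\le P$, and
\[
\delta^{t+1}=\delta^t+\bar\eta(\cG-\partial_\tau\bar u)+O(P\bar\eta^2).
\]
By Proposition~\ref{pro:grad},
\[
r_{t+1}^2\le\big(1+C\bar\eta H(t\bar\eta)\big)r_t^2+P\bar\eta^2 .
\]
The last term can be absorbed into the first, since $P\bar\eta\le H\iota^{2/3}$ for large $C_2$. Proposition~\ref{pro:ref} then gives
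\begin{equation}\label{eq:final}
r_{t+1}^2\le\iota^{2/3}\exp\Big(C\int_0^TH\,d\tau+P\bar\eta\Big)\le\iota^{2/3}e^{CN}=P\iota^{2/3}.
\end{equation}
This $P$ does not depend on $C_2$, so $r_{t+1}\le\mu^{C_1}$ when $C_2$ is large.

Each step changes $u_l$ by at most $P\bar\eta$. Hence $|u_l|\le P$ and $|U^{(l)}|\le P/L$. The gradient with respect to $V^{(l)}$ contains the factor $U^{(l)}$, so by Lemma~\ref{lem:stab} its norm is at most $P/L$. As $\eta t_*\le P/L$, the vector $V^{(l)}$ moves by at most $P/L^2$, whether or not it is trained. In particular $|v_l-(\omega_l,0)|\le\iota$, which completes the induction.

By \eqref{eq:z}, \eqref{eq:f} and \eqref{eq:final}, both models satisfy
\[
|f(x)-\bar f(x)|+|z^{(L)}(x)-\Lambda_1x_\pl-\Gamma_1x_\perp|\le P\iota^{1/3}\le\eps/4
\]
for all $|x|=1$ and $t\le t_*$. Here $\Lambda_1$ and $\Gamma_1$ are the values at $s=1$. This proves (iii). The time $t_*\bar\eta$ is within $\iota$ of $T$. So at that time $\|\bar e\|_\infty\lesssim\eps$ and $\Gamma_1/\Lambda_1\lesssim\eps^2\sqrt N$. These give (i), and (ii) with $\Lambda=\Lambda_1$.\qed

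\paragraph{Proof of Theorem~\ref{thm:lower}}
The first step is a standard dimension argument; see \cite{ys,kms,wl}. Let $\Pi_j$ be the projection onto the spherical harmonics of degree $j$. This space has dimension $D_j\ge\binom{j+d-2}{j}$. By Schur's lemma,
\[
\EE_O[f^*_O\otimes f^*_O]=\sum_jD_j^{-1}\|\Pi_jf^*_I\|_{L^2}^2\,\Pi_j .
\]
For a fixed $\cV$ with orthogonal projection $\Pi_\cV$, it follows that
\[
\EE_O\dist(f^*_O,\cV)^2=\sum_j\|\Pi_jf_I^*\|_{L^2}^2\Big(1-\frac{\operatorname{tr}(\Pi_j\Pi_\cV)}{D_j}\Big)\ge\frac12\sum_{j\ge k}\|\Pi_jf_I^*\|_{L^2}^2 .
\]
The last sum equals $\|f_I^*-p\|_{L^2}^2$ for a polynomial $p$ of degree less than $k$.

Project $f^*_I-p$ orthogonally onto the functions of type $2$, and put $u=|x_\pl|^2$. The target is mapped to $g_2\sqrt u\,\chi_2$. Averaging $p$ over the direction of $x_\perp$ gives a polynomial in $x_\pl$, and only its monomials of even degree have a second harmonic. So $p$ is mapped to $g_2Q(u)\chi_2$ with $\deg Q\le k$. The density of $u$ is $\frac{d-2}2(1-u)^{(d-4)/2}$, which is $\gtrsim d$ on $[0,1/d]$. Hence
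\[
\|f_I^*-p\|_{L^2}^2\gtrsim d\int_0^{1/d}(\sqrt u-Q(u))^2du\ge\frac1d\inf_{\deg Q\le k}\int_0^1(\sqrt u-Q(u))^2du .
\]
By the classical formula for the $L^2[0,1]$ distance from a power to a span of powers \cite[Section 4.2]{be}, the infimum is
\[
\frac12\prod_{j=0}^k\Big(\frac{j-1/2}{j+3/2}\Big)^2=\frac1{2(2k+1)^2(2k+3)^2}.
\]
Averaging over $\cV$ finishes the proof.\qed

\paragraph{Proof of Corollary~\ref{cor:sep}}
Part (i) is Theorem~\ref{thm:upper} with $\eta=\eps^C/L$. Part (ii) is Theorem~\ref{thm:lower} with $k=d$, since $\binom{2d-2}{d}\ge2^{d+1}$ for large $d$.

For (iii), note that $\lambda_n>0$ almost surely. Indeed, the functions $b\mapsto\sigma(b\cdot x_i)$ are singular on distinct hyperplanes and so are linearly independent. Let $a^{(l)}$ be the last entry of $U^{(l)}$, and let $\sigma_l(x)=\sigma(\omega_l\cdot x/\sqrt d)$. We use Theorem 7.1 of \cite{emww}, the induction in its proof, and Propositions 4.1 and 4.2 there. They show that, with probability tending to one as $L\to\infty$, the following hold for all $t$, $l$ and $|x|=1$:
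\begin{gather*}
\hat\cR_n(\Theta_t)\le(1-\lambda_n\eta L/8)^t,\qquad a^{(l)}=O(1/L),\\
\sigma(V^{(l)}\cdot h^{(l)})=\sigma_l(x)+O(1/L),\qquad \partial f/\partial a^{(l)}=\sigma_l(x)+O(1/L).
\end{gather*}
Here and in the rest of this proof, $O(\cdot)$ may depend on $\lambda_n$.

The first bound gives $\eta\sum_t\hat\cR_n(\Theta_t)^{1/2}=O(1/L)$. Summing the updates, we get $a^{(l)}_t=\sum_ic_i(t)\sigma_l(x_i)+O(L^{-2})$, with coefficients $c_i(t)$ that do not depend on $l$. So, uniformly in $t$, the function $f(\cdot;\Theta_t)$ is within $O(1/L)$ of the span $\cV$ of the $n$ functions $\sum_l\sigma_l(x_i)\sigma_l(\cdot)$. This span is independent of $O$, and $\dist(f^*_O,\cV)\le1$. The claim follows from Theorem~\ref{thm:lower} with $k=d$.\qed

\section{Conclusion}

The reduction to a random feature model in \cite{emww} depends on the long-distance skip-connections. Great depth, small parameter displacement and frozen inner weights do not imply it. Under the same assumptions on the activation function and the initialization, the ResNet can need exponentially fewer samples, and it does so while following the compositional random feature model.

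The example has limitations. The slope of the leaky ReLU depends on the desired accuracy, and we use this to keep the hidden dynamics nearly linear. The symmetry of the target makes the two hidden directions grow at the same rate. The exponent in the sample size depends on $g$ and has not been optimized, and we prove nothing about steps after $t_*$. Our argument does not settle the case of the ordinary ReLU with a single-neuron target, which is the target in the experiments of \cite{emww}.

\appendix

\section{Proof of Lemma~\ref{lem:psi}}\label{app:psi}

Let $n_\varphi$ be the unit vector of the first coordinate plane with angle $\varphi$, and let $\EE_\varphi$ denote the average over $[0,2\pi]$. For even $k$,
\[
b_k:=\EE_\varphi\big[|\cos\varphi|\cos k\varphi\big]=\frac2\pi\,\frac{(-1)^{k/2+1}}{k^2-1}\ne0,\qquad
b_kY_k(x)=\EE_\varphi\big[\chi_k(\varphi)|n_\varphi\cdot x|\big].
\]
Put $\hat w=w/|w|$ and $\kappa(u)=\sqrt{1-u^2}+u\arcsin u$. The arc-cosine kernel formula \cite{cs} gives $d\,\EE_x[|n_\varphi\cdot x||w\cdot x|]=\frac2\pi|w|\kappa(\hat w\cdot n_\varphi)$. Hence
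\begin{align*}
\Psi_k(w)&=\frac{2|w|}{\pi b_k}\,\EE_\varphi\big[\chi_k(\varphi)\,\kappa(\hat w\cdot n_\varphi)\big],\\
\nabla\Psi_k(w)&=\frac2{\pi b_k}\,\EE_\varphi\Big[\chi_k(\varphi)\Big(\hat w\sqrt{1-(\hat w\cdot n_\varphi)^2}+n_\varphi\arcsin(\hat w\cdot n_\varphi)\Big)\Big].
\end{align*}
Since $\hat w\cdot n_\varphi=\beta\cos(\varphi-\varphi_w)$, the two representations in the lemma hold with $\mathfrak s_k=\sgn b_k$ and
\begin{align*}
\phi_k(\beta)&=\frac2{\pi|b_k|}\,\EE_\varphi\big[\cos k\varphi\,(\kappa(\beta\cos\varphi)-1)\big],\\
\tilde\phi_k(\beta)&=\frac{2(1-\beta^2)}{\pi|b_k|}\,\EE_\varphi\Big[\cos k\varphi\,\Big(1-\sqrt{1-\beta^2\cos^2\varphi}\Big)\Big].
\end{align*}
Both $\kappa(u)-1$ and $1-\sqrt{1-u^2}$ are series in $u^2,u^4,\dots$ with positive, summable coefficients. For $\kappa$ this follows from $\kappa''(u)=(1-u^2)^{-1/2}$. Also, $\EE_\varphi[\cos k\varphi\cos^{2j}\varphi]$ is zero for $2j<k$ and positive for $2j\ge k$. This proves all the claims about $\phi_k$ and $\tilde\phi_k$.

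The vector in parentheses in the formula for $\nabla\Psi_k$ is $\hat w+O(\beta)$, and $\chi_k$ has mean zero. So $|\nabla\Psi_k|\lesssim\beta$. If $\vartheta$ is the angle between $\hat w$ and $n_\varphi$, the same vector equals $\hat w\sin\vartheta+(\pi/2-\vartheta)n_\varphi$. This is Lipschitz in $\hat w$ with an absolute constant, which gives the last claim.\qed

\section{Proof of Lemma~\ref{lem:ulln}}\label{app:ulln}

Let $Q_0$ be a fixed function bounded by $P$, and let $X_1,\dots,X_k$ be independent, identically distributed points of $\RR^d$. Affine half-spaces have VC dimension $d+1$. Symmetrization, the lemmas of Sauer and Massart, and McDiarmid's inequality \cite[Chapter 3]{mrt} show that, with probability at least $1-p$,
\[
\sup_{\mathcal H}\Big|\sum_{i\le k}\big((Q_01_{\mathcal H})(X_i)-\EE\,Q_01_{\mathcal H}\big)\Big|\lesssim P\sqrt{k\big(d\ln(k+1)+\ln(1/p)\big)} .
\]
The supremum is over all open and closed half-spaces $\mathcal H$.

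Every entry of every function in the lemma is a difference of two functions of the form $Q_01_{\mathcal H}$. Here $Q_0$ is bounded by $P$ and is $P$-Lipschitz in the remaining parameters $(\tau,s,v')$. Take a net of mesh $\iota^2/P$ in these parameters. The logarithm of its size is $O(d\ln(P/\iota))$. Now take a union bound over the net, the matrix entries and the at most $L^2$ intervals. With probability at least $1-\iota$, the deviations in (a) and (b) are at most
\[
\frac{\iota^2}2+P\sqrt{\frac{\ln(n/\iota)}n}\qquad\text{and}\qquad\frac{\iota^2}2+P\sqrt{\frac{\ln(L/\iota)}L},
\]
respectively. Both are at most $\iota^2$ when $n,L\ge P\iota^{-6}$.\qed

\end{document}
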